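# Exploration, Memory and Patience: Locating the Uniqueness Threshold of Q-learning Equilibria in Symmetric Duopolies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Den Boer, Meylahn and Schinkel show that two $\epsilon$-greedy Q-learning algorithms with one period of memory have only a non-collusive strategy-equilibrium once $\epsilon$ exceeds an unspecified threshold that depends on the discount factor $\delta$. We determine the size of this threshold for every memory length $k$. We consider symmetric duopolies with $m$ prices in which the best reply to uniform pricing is unique and earns a profit that depends on the rival's price. The distance of the threshold from one is of exact order $1/(1+H)$, where $H=\delta+\dots+\delta^k$. As $H\to\infty$, we obtain the leading constant exactly if $m=2$ or memory is unbounded, and within a factor $m/(m-1)$ otherwise. In the fifteen-price market of Calvano et al., with $k=1$ and $\delta=0.95$, the threshold lies between 0.940 and 0.953.

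JEL-codes: C73, D43, L13. Keywords: collusion, Q-learning, exploration, memory

## 1 Introduction

Whether pricing software can arrive at collusion by itself is a pressing question for competition policy. Much of the evidence comes from the simulations of Calvano et al. (2020), in which Q-learning algorithms begin by pricing at random and then slowly lower their exploration probability $\epsilon$. To interpret such experiments, one needs to know how much exploration it takes to rule out reward-punishment schemes.

A first answer is given by den Boer, Meylahn and Schinkel (2022). Their Theorem 1 states that, with one period of memory, a constant non-collusive strategy forms the only equilibrium when $\epsilon$ is close enough to one. The range of exploration rates covered by their proof vanishes as the firms become patient, and in the baseline market it is shorter than $10^{-5}$. This leaves open where the threshold lies and what determines it.

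In this paper we show, for symmetric duopolies satisfying two non-degeneracy conditions, that the threshold is governed by the discounted memory length $H=\delta+\dots+\delta^k$. Theorem 1 gives an explicit uniqueness condition that covers mixed strategies and every memory length. For fixed finite memory, it yields one threshold that works for all discount factors. Theorem 2, our main result, supplies a converse: for large $H$, strict equilibria with rewards and punishments appear when $1-\epsilon$ reaches a constant divided by $H$. We identify that constant exactly for two prices and for unbounded memory, and up to a factor $m/(m-1)$ for $m$ prices and finite memory. Theorem 3 confines the threshold in the baseline market with memory one to $[0.940,0.953]$. All three results concern equilibria of the Bellman equations, not sample paths of the learning process.

Other papers study such equilibria in small games. Usui and Ueda (2021), Meylahn and Janssen (2022) and den Boer, Meylahn and Schinkel (2022) give existence conditions for two actions and memory one, and Meylahn (2023) adds a third price. Learning dynamics in the memory-one prisoner's dilemma are analyzed by Meylahn and Schäfer (2026) and Liu, Xu and Zhao (2026). Ashkenazi-Golan et al. (2024) show that strict finite-recall equilibria are locally stable under Q-learning when exploration is small. In the theory of repeated games, Sugaya and Wolitzky (2023) find a tight trade-off between patience and monitoring noise. Our problem differs from theirs because each Q-learner accounts for its rival's exploration but not for its own.

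Several of our tools are borrowed. The contraction argument in Lemma 1 is of a standard kind (Puterman, 1994). Our constructions use promised continuation values, as in Abreu, Pearce and Stacchetti (1990), and engineered indifference, as in Ely and Välimäki (2002). They read the phase of play from recent actions, as in Barlo, Carmona and Sabourian (2016). The difficulty that finite memory poses for strict incentives is known from Bhaskar, Mailath and Morris (2013).

Section 2 sets out the model, Section 3 presents the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model and algorithm

Two firms $i=\pm1$ repeatedly choose prices from a set $\mathcal A$ with $m\ge2$ elements and discount the future by $\delta\in(0,1)$. A firm that charges $p$ against a rival's price $q$ earns $\pi(p,q)$. Let $\bar\pi(p)=m^{-1}\sum_q\pi(p,q)$. We assume throughout that

- $\bar\pi$ has a unique maximizer $p^*$, and
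- $\pi(p^*,\cdot)$ is not constant.

We write

$$g(p):=\bar\pi(p^*)-\bar\pi(p),\qquad \kappa:=\min_{p\ne p^*}g(p),\qquad u(q):=\pi(p^*,q)-\pi(p^*,p^*).$$

Thus $g$ measures what a price costs its user against a random rival, and $u$ measures what it gives to a rival who charges $p^*$. We extend $u$ and $\pi(p,\cdot)$ linearly to distributions over prices.

### 2.1 Description of the equilibria

With memory $k\in\mathbb N$, the state $s$ consists of the last $k$ price pairs. With $k=\infty$, it is the entire finite history. We write $s\circ(p,q)$ for the next state when the firm under consideration charges $p$ and its rival charges $q$.

A strategy $\sigma^{(i)}$ assigns a distribution over prices to every state. An $\epsilon$-greedy firm follows its strategy with probability $\eta:=1-\epsilon$ and otherwise prices uniformly at random. Against such a rival, Q-learning aims at the unique bounded solution of

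$$
\begin{aligned}
Q^{(i)}(s,p)&=\sum_{q\in\mathcal A}\Big(\frac{\epsilon}{m}+\eta\,\sigma^{(-i)}(q\mid s)\Big)\Big[\pi(p,q)+\delta V^{(i)}(s\circ(p,q))\Big],\\
V^{(i)}(s)&=\max_p Q^{(i)}(s,p).
\end{aligned}\tag{1}
$$

A pair of strategies is a $(\delta,\epsilon)$-*strategy-equilibrium*, or *equilibrium* for short, if in every state each firm uses only maximizers of $Q^{(i)}(s,\cdot)$. It is *strict* if these maximizers are always unique. For $k=1$ and pure strategies, this is the equilibrium concept of den Boer, Meylahn and Schinkel (2022).

Let $\sigma^*$ be the strategy that always charges $p^*$. The *uniqueness threshold* $\epsilon_k(\delta)$ is the smallest $e\in[0,1]$ such that $(\sigma^*,\sigma^*)$ is the unique equilibrium for all $\epsilon\in(e,1]$. Our uniqueness results allow mixed strategies, and the equilibria we construct are pure. Our bounds therefore hold whether or not mixing is admitted. Finally, put

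$$H:=\sum_{t=1}^k\delta^t .$$

### 2.2 Market environment

The *baseline market* of Calvano et al. (2020) has

$$\pi(p,q)=\frac{(p-1)e^{4(2-p)}}{1+e^{4(2-p)}+e^{4(2-q)}},$$

with Nash price $p^N\approx1.472927$ and monopoly price $p^M\approx1.924981$. Its fifteen prices are

$$p_j=p^N+\Big(\frac{1.2\,j}{14}-0.1\Big)(p^M-p^N),\qquad j=0,\dots,14,$$

and $p^*=p_4\approx1.5827$. Restricting the firms to $\{p^N,p^M\}$ gives a prisoner's dilemma with payoffs $(T,R,P,S)\approx(0.3679,\,0.3375,\,0.2229,\,0.1180)$.

### 2.3 The theorem of den Boer, Meylahn and Schinkel (2022)

In our notation, their theorem says that $\epsilon_1(\delta)<1$ for each $\delta$. The final estimate in their proof is positive only if

$$1-\epsilon<\frac{\kappa(1-\delta)}{2\delta m\max\pi}.$$

In the baseline market with $\delta=0.95$, the right-hand side is about $5\times10^{-6}$.

## 3 Location of the uniqueness threshold

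### 3.1 Patience alone does not push the threshold to one

Define two constants of the one-period game:

$$\Theta:=\max_{p\neq p^*,\,q}\frac{\pi(p,q)-\pi(p^*,q)}{g(p)},\qquad \Gamma:=\max_{p,\;a\ne b}\frac{\pi(p,a)-\pi(p,b)}{\max\{g(a),g(b)\}}.$$

Averaging over $q$ shows that $\Theta\ge-1$.

**Theorem 1** *For all $k\in\mathbb N\cup\{\infty\}$ and $\delta\in(0,1)$, the pair $(\sigma^*,\sigma^*)$ is the unique equilibrium whenever*

$$(1-\epsilon)\big(1+\Theta+(1+\Gamma)H\big)<1 .$$

Since $H\le k$, we have $\sup_\delta\epsilon_k(\delta)<1$ for every finite $k$. In the baseline market $\Theta<4.9$ and $\Gamma<24.1$. With memory one, uniqueness there holds for all $\epsilon\ge0.968$, however patient the firms are.

### 3.2 Patience and memory together do

For an infinite price sequence $\mathbf a=(a_0,a_1,\dots)$, let

$$U(\mathbf a):=\Big(1-\frac1m\Big)\sum_{r\ge0}m^{-r}u(a_r),\qquad G(\mathbf a):=\sup_{t\ge0}\sum_{r\ge0}m^{-r}g(a_{t+r}).$$

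Define

$$\Lambda:=\sup_{\mathbf a\ne\mathbf b}\frac{U(\mathbf a)-U(\mathbf b)}{\max\{G(\mathbf a),G(\mathbf b)\}},\qquad \Lambda_0:=\Big(1-\frac1m\Big)\max_{a\ne b}\frac{u(a)-u(b)}{\max\{g(a),g(b)\}}.$$

Restricting the supremum to constant sequences gives $\Lambda_0$. Moreover, $U(\mathbf a)-U(\mathbf b)$ is an average of the differences $u(a_r)-u(b_r)$, and $g(a_r)\le G(\mathbf a)$. Hence

$$0<\Lambda_0\le\Lambda\le\frac{m}{m-1}\Lambda_0 .$$

Termwise comparison also gives $|U(\mathbf a)|\le\Lambda_0G(\mathbf a)$. So $\Lambda=\Lambda_0$ whenever $u$ does not change sign, and in particular when $m=2$.

**Theorem 2** *For every $x>0$ there is an $\eta_0>0$, depending only on $x$ and the one-period game, such that the following holds for all $k$, all $\delta$, and all $\epsilon\ge1-\eta_0$.*

*(i) If $(1-\epsilon)H\le x<1/\Lambda$, then $(\sigma^*,\sigma^*)$ is the unique equilibrium.*

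*(ii) If $k=\infty$ and $(1-\epsilon)H\ge x>1/\Lambda$, then there is a strict equilibrium other than $(\sigma^*,\sigma^*)$.*

*(iii) If $k<\infty$ and $(1-\epsilon)H\ge x>1/\Lambda_0$, then there is a strict equilibrium other than $(\sigma^*,\sigma^*)$.*

For large $H$ we have $x/H\le\eta_0$, so Theorem 2 bounds the threshold from both sides. Together with Theorem 1 and the trivial bound $1-\epsilon_k(\delta)\le1$, this gives the following.

**Corollary 1** *There are constants $c_1,c_2>0$, depending only on the one-period game, such that for all $k$ and $\delta$,*

$$\frac{c_1}{1+H}\le1-\epsilon_k(\delta)\le\frac{c_2}{1+H}.$$

*As $H\to\infty$, every limit point of $H(1-\epsilon_k(\delta))$ lies in $[1/\Lambda,1/\Lambda_0]$. If $k=\infty$ or $m=2$, the limit exists and equals $1/\Lambda$. In particular, in every prisoner's dilemma with $T>R>P>S$,*

$$1-\epsilon_k(\delta)\sim\frac{T+P-R-S}{(T-P)\,H}.$$

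The distance of the threshold from one is therefore of order $\max\{1/k,\,1-\delta\}$. In the two-price market of Section 2.2, the limit is about 0.93. In the baseline market, all limit points lie between 0.045 and 0.049.

The mechanism behind (ii) and (iii) is that Q-learning is off-policy. Each firm plans as if it will charge $p^*$ without error while its rival prices almost at random. Call a firm with a long run of $p^*$ the leader. By favouring the leader in its rare greedy periods, the other firm can deliver a reward of order $\eta H$. It is willing to do so because it expects the leader to explore very soon, after which it expects to lead and be rewarded itself. The weights $m^{-r}$ arise because it expects the current run to survive each period with probability about $1/m$.

With finite memory there is a further difficulty: the firms eventually forget what was prescribed, and so cannot reward compliance for long. We resolve this by compensating each admissible price whether or not it was prescribed. Compliance earns a separate small bonus, paid through the choice between two strict equilibria of an occasional $2\times2$ game.

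### 3.3 Uniqueness ends early in the baseline market

Enumerating strategy pairs is infeasible with fifteen prices, but the threshold can still be located closely.

**Theorem 3** *In the baseline market, $0.940\le\epsilon_1(0.95)\le0.953$.*

The lower bound comes from an explicit strict equilibrium at $\epsilon=0.94$. As long as neither firm explores, both charge $p_5>p^*$. A unilateral cut to $p^*$ is followed by one period at $p_3<p^*$, after which both return to $p_5$.

Under the representative schedule $\epsilon_t=\exp(-4\times10^{-6}\,t)$, the threshold is crossed between periods 12,000 and 15,500. Calvano et al. (2020) report convergence times from about 400,000 periods upward. The initial phase of uniqueness thus accounts for less than four percent of that time.

## 4 Concluding remarks

In the duopolies considered here, a fixed exploration rate below one suffices for uniqueness if either memory or patience is bounded. No such rate suffices if both may grow. We do not claim that the equilibria of Theorem 2 are likely to be learned, or that they raise profits appreciably. They show how far an argument based on uniqueness can be taken.

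Two gaps remain. For finite memory and $m\ge3$, we determine the leading constant in general only up to the factor $m/(m-1)$. For the baseline market with memory one, we give an interval rather than the exact threshold.

# Appendix

## A Proof of Theorem 1

Write $\operatorname{osc}V=\sup V-\inf V$, and put

$$\lambda:=\eta\sum_{t=1}^k\delta^t\epsilon^{t-1}\le\min\{\delta,\eta H\}.$$

**Lemma 1** *Fix an equilibrium. Let $B$ be the set of prices that some firm's strategy uses in some state, and let $L=\max_{p,a,b\in B}[\pi(p,a)-\pi(p,b)]$. Then $\delta\operatorname{osc}V^{(i)}\le\lambda L/(1-\lambda)$ for both firms, and every $p\in B$ satisfies*

$$\epsilon g(p)\le\eta\max_{q\in B}[\pi(p,q)-\pi(p^*,q)]+\frac{\lambda L}{1-\lambda}.\tag{2}$$

*Proof.* Fix a firm and drop its index. Let $d_r$ be the supremum of $V(s)-V(s')$ over states that share their last $r$ price pairs. For such states, with $r<k$, take $p\in B$ optimal at $s$. Then $V(s)-V(s')\le Q(s,p)-Q(s',p)$. Comparing the exploration terms in (1) price by price gives

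$$d_r\le\epsilon\delta d_{r+1}+\eta(L+\delta d_0).$$

We have $d_k=0$ if $k<\infty$, and the $d_r$ are bounded if $k=\infty$. Iterating yields $\delta d_0\le\lambda(L+\delta d_0)$, which is the first claim. If a firm uses $p$ at $s$, then

$$0\le Q(s,p)-Q(s,p^*)\le-\epsilon g(p)+\eta\max_{q\in B}[\pi(p,q)-\pi(p^*,q)]+\delta d_0,$$

which gives (2). ∎

Against $\sigma^*$ the value function is constant, so $(\sigma^*,\sigma^*)$ is an equilibrium whenever $\eta(1+\Theta)\le1$.

In any other equilibrium, $B\ne\{p^*\}$. Let $p$ maximize $g$ on $B$. Then $g(p)>0$ and $L\le\Gamma g(p)$, so (2) gives

$$\big(1-\eta(1+\Theta)\big)(1-\lambda)\le\Gamma\lambda .$$

Since $1+\Theta\ge0$ and $\lambda\le\eta H$, it follows that $1\le\eta(1+\Theta)+(1+\Gamma)\eta H$. This contradicts the hypothesis. ∎

## B Proof of Theorem 2

Subtract $\bar\pi(p^*)$ from all payoffs. Against a rival whose strategy prescribes the distribution $\mu$, the price $p$ then has expected profit $-\epsilon g(p)+\eta\pi(p,\mu)$. Hence optimal values, and values from always charging $p^*$, satisfy

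$$(1-\delta)|V|\le\eta\max|\pi|.\tag{3}$$

All asymptotic notation refers to $\eta\to0$ and is uniform over states and over the admissible $k$ and $\delta$.

### B.1 Part (i)

Suppose the claim fails. Since $(\sigma^*,\sigma^*)$ is an equilibrium for small $\eta$, there is a sequence of other equilibria with $\eta\to0$ and $\eta H\le x$. By Theorem 1, $H\to\infty$, and so $\delta\to1$. Let $D=\max_i\operatorname{osc}V^{(i)}$. We show that $D\to0$. We use twice that $t\delta^t\le H$ for $t\le k$.

**Step 1: $D$ is bounded.** Let $n_0=\lceil2H\rceil$. For $n_0<t\le k$ we have $\delta^t\le1/2$, so $\lambda\le1-\epsilon^{n_0}/2$. Since $\epsilon^{n_0}\ge e^{-2x}-o(1)$, Lemma 1 gives $D=O(1)$.

**Step 2: prescribed price sequences have limited cost.** Consider a path $s_0,s_1,\dots$ along which firm $j$ charges prices $a_t$ in the support of $\sigma^{(j)}(s_t)$, while its rival charges arbitrary prices. Let $c(s)=\sup V^{(j)}-V^{(j)}(s)\in[0,D]$. Each price of the rival has probability at least $\epsilon/m$, so (1) and (3) give

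$$c(s_t)\ge\epsilon g(a_t)+\frac{\epsilon\delta}{m}c(s_{t+1})-O(\eta)\ge g(a_t)+\frac1m c(s_{t+1})-o(1).$$

Iterating, we find a number $D'=D+o(1)$ such that

$$G(\mathbf a)\le D'\quad\text{for all such paths}.\tag{4}$$

Let $U^+$ and $U^-$ be the supremum and infimum of $U$ over $\{G\le D'\}$. Then $U^+-U^-\le\Lambda D'$.

**Step 3: this limits rewards and punishments.** Let $n=\min\{k,\lceil H^{3/2}\rceil\}$ and $h=\sum_{t<n}\delta^t\le H/\delta$. Let $\mathbb P_0$ be the law under which the prices $q_0,\dots,q_{n-1}$ of firm $j=-i$ are independent and uniform. Let firm $i$ start in any state and choose its price as any function of $j$'s earlier prices. We claim that

$$hU^--O(1)\le\mathbb E_0\sum_{t<n}\delta^tu\big(\sigma^{(j)}(s_t)\big)\le hU^++O(1).\tag{5}$$

Extend firm $i$'s rule by $p^*$ from period $n$ on. Let $b_t$ maximize $u$ on the support of $\sigma^{(j)}(s_t)$, with ties broken in a fixed way. Divide time into blocks, starting one at time 0 and one at each $\tau\ge1$ with $q_{\tau-1}\ne b_{\tau-1}$. Each $\tau\ge1$ starts a block with probability $1-1/m$.

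Given the history before such a start, let $\mathbf a$ be the sequence $b_\tau,b_{\tau+1},\dots$ that results if $q_t=b_t$ for all $t\ge\tau$. It satisfies (4). The block contains period $\tau+r$ with conditional probability $m^{-r}$. Its conditional expected contribution to the sum in (5) is therefore at most

$$\delta^\tau\sum_{r<n-\tau}(\delta/m)^ru(a_r)\le\delta^\tau\Big[\frac{m}{m-1}U^++O(1-\delta)+O\big(m^{-(n-\tau)}\big)\Big].$$

Weighting by the probability of a start and summing over $\tau$ gives the upper bound. The lower bound follows in the same way with minimizers of $u$.

**Step 4: comparison of two states.** Fix firm $i$, states $s,s'$, and a number $M>0$. In this step $o(1)$ terms may depend on $M$, but the constants in $O(\cdot)$ do not.

Let $p_t$ be the prices of a pure optimal strategy started at $s$, viewed as functions of $q_0,\dots,q_{t-1}$. Put $C=\sum_{t<n}\delta^tg(p_t)$. From $s'$, let the firm use the same functions until the partial sums of $C$ have exceeded $M$, and $p^*$ afterwards. Primes denote quantities along this second path. Then $C'\le\min\{C,M+\max g\}$, and the two price sequences coincide on $\{C\le M\}$.

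Write $V=V^{(i)}$ and $\underline V=\inf V$, and let

$$Y=\eta\sum_{t<n}\delta^t\pi\big(p_t,\sigma^{(j)}(s_t)\big)+\delta^n\big(V(s_n)-\underline V\big).$$

Both $Y$ and $Y'$ are $O(1)$. If $\mathbb P$ and $\mathbb P'$ are the true laws of $(q_0,\dots,q_{n-1})$ on the two paths, then

$$V(s)-\delta^n\underline V=\mathbb E[Y-\epsilon C],\qquad V(s')-\delta^n\underline V\ge\mathbb E'[Y'-\epsilon C'].$$

By (3), the first left-hand side is at least $(1-\delta^n)\underline V\ge-O(1)$. Hence $\mathbb EC=O(1)$ and $\mathbb P(C>M)=O(1/M)$.

Under either law, each conditional distribution of $q_t$ has $\chi^2$-divergence, and hence relative entropy, at most $(m-1)\eta^2$ from the uniform distribution. Since $n\eta^2\to0$, the chain rule and Pinsker's inequality show that $\mathbb P$ and $\mathbb P'$ are within $o(1)$ of $\mathbb P_0$ in total variation. Using $C\ge C'$ and the boundedness of $C'$, we obtain

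$$V(s)-V(s')\le\mathbb E_0[Y-Y']+o(1).$$

On $\{C\le M\}$ we have $\sum_{t<n}\delta^t\mathbf 1\{p_t\ne p^*\}\le M/\kappa$. On that event the terminal terms of $Y$ and $Y'$ also differ by $o(1)$: either $n=k$ and $s_n=s_n'$, or $\delta^n\le H/n\le H^{-1/2}$. So on $\{C\le M\}$,

$$Y-Y'=\eta\sum_{t<n}\delta^t\big[u(\sigma^{(j)}(s_t))-u(\sigma^{(j)}(s'_t))\big]+o(1).$$

On the complement, both $Y-Y'$ and the first term on the right are $O(1)$. Applying (5) to both paths and taking the supremum over $i,s,s'$ gives

$$D\le x\Lambda D+O(1/M)+o(1).$$

Since $x\Lambda<1$ and $M$ is arbitrary, $D\to0$. By (4), every price in use eventually has $g<\kappa$, and so equals $p^*$. This is a contradiction. ∎

### B.2 Part (ii)

Here and in B.3, $\eta H\ge x$ implies $1-\delta\le\eta/x$. We use the one-step deviation principle: if the prescribed price is always the unique maximizer of the Q-function computed from a strategy's own value, then that value solves (1) and the equilibrium is strict.

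Choose sequences $\mathbf a^+,\mathbf a^-$ and $z\in(0,\kappa)$ such that

$$w:=\max\{G(\mathbf a^+),G(\mathbf a^-)\}+z<x\ell,\qquad\text{where }\ell:=U(\mathbf a^+)-U(\mathbf a^-).$$

For each of the two sequences, suppressing the sign, put $y_0=z$ and

$$y_{r+1}=\max\{z,\;m(y_r+g(a_r))-(m-1)w\},\qquad w_r=\frac{m(y_r+g(a_r))-y_{r+1}}{m-1}.$$

By induction, $z\le y_r\le w-\sum_{t\ge0}m^{-t}g(a_{r+t})$. Also $z\le w_r\le w$, and

$$y_r=-g(a_r)+\frac1m y_{r+1}+\Big(1-\frac1m\Big)w_r.\tag{6}$$

Let $\varphi(N)=\eta\ell\sum_{t<N}\delta^t$, and let $N_r^\pm$ be the least $N$ with $\varphi(N)\ge w_r^\pm$. It exists because $\varphi(\infty)\ge x\ell>w$, and $\varphi(N_r^\pm)=w_r^\pm+O(\eta)$.

**Strategies.** The firms keep track of a leader, a credit $N$, a sign and a position $r$. Initially firm 1 leads, with credit 0, sign $-$ and position 0. The leader is prescribed $p^*$. The follower is prescribed $a^\pm_r$, according to the sign.

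- If the leader charges $p^*$, the credit falls by one unless it is zero. The position advances by one if the follower complied, and is reset to 0 otherwise.
- If the leader charges another price, the roles are exchanged and the position is reset to 0. The new credit is $N_r^\pm$ if the former follower complied in this period, and 0 otherwise.

The sign changes only at a reset, when it becomes $+$ if the new credit is positive and $-$ otherwise. Every combination of sign and position occurs after some history, so this pair differs from $(\sigma^*,\sigma^*)$.

**Values.** In (1), a firm's rival complies with probability $\theta=\eta+\epsilon/m$ in each period. Let $v$ be the leader's value in the initial configuration. By (3), $(1-\delta)v=O(\eta)$.

A leader who keeps charging $p^*$ sees a reset $\tau\ge1$ periods ahead with probability $1-\theta$. The periods from that reset until the next contribute $\eta\delta^\tau\sum_r(\delta\theta)^r\pi(p^*,a_r^\pm)$, with sign $+$ exactly when $\tau<N$. The periods before the first reset contribute $O(\eta)$. So a leader with credit $N$ has value $v+\varphi(N)+o(1)$.

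Let $e$ be the supremum, over follower configurations, of the absolute difference between the follower's value and $v+y_r$. The follower's one-step recursion and (6) give $e\le\theta e+o(1)$. Hence $e=o(1)$.

**Incentives.** A deviating follower obtains at most $v+z/m+o(1)$, against at least $v+z-o(1)$ from complying. A deviating leader obtains at most $v+z-\kappa+o(1)$, against at least $v-o(1)$. Both deviations are strictly unprofitable for small $\eta$. ∎

### B.3 Part (iii)

Choose prices $a^+,a^-$ such that $\ell:=u(a^+)-u(a^-)$ and $\bar g:=\max\{g(a^+),g(a^-)\}$ satisfy $\psi_0x\ell>\bar g$, where $\psi_0=1-1/m$. Pick $b\in\{a^+,a^-\}\setminus\{p^*\}$. Fix an integer $n\ge2$ and $z\in(0,\kappa)$ such that $W:=(1-m^{-n})x\ell$ satisfies

$$(\psi_0-\psi_0^n)W>\bar g+2z.\tag{7}$$

Call a price *off* if it differs from $p^*$. A rival who is prescribed $p^*$ charges an off price with probability $\psi=\epsilon\psi_0$.

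**Step 1: roles.** In a given period:

- a firm *leads*, and its rival *follows*, if none of its own last $3n$ prices is off and at least one of the rival's last $n$ prices is off;
- a firm is *tested* if it followed $n$ periods earlier and all of the rival's last $n$ prices are off;
- a firm is *active* if it follows or if either firm is tested.

These roles depend only on the last $4n$ price pairs, which we call the *window*. At most one firm leads and at most one is tested. In a test both firms have an off price among their last $2n$, so nobody leads. A firm can be active only if one of its last $2n$ prices is off. We need two facts.

*(a) After a test in period $\tau$, a firm that charges $p^*$ from $\tau+1$ on is never active again.*

Both firms have an off price in $[\tau-2n,\tau-n]$, so nobody leads in $[\tau-n+1,\tau+n]$. Hence there is no test in $[\tau+1,\tau+2n]$. The firm cannot follow after $\tau+n$ and cannot be active after $\tau+2n$. This proves (a).

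*(b) Suppose firm $i$ follows in period $\tau$ and then charges $p^*$ until it is next active. Its next active period is a test exactly when the rival's prices in $[\tau,\tau+n-1]$ are all off, and this is a test of $i$ at $\tau+n$. If the rival's price at $\tau$ is off and this test does not occur, then $i$ is never active again.*

Suppose the next active period $t$ is a test. A test of the rival requires $i$'s price at $t-1$ to be off, so $t=\tau+1$. It also requires an off price of the rival in $[\tau+1-2n,\tau-n]$, which is impossible because the rival leads at $\tau$. A test of $i$ requires that $i$ followed at $t-n$, so $t-n\le\tau$. The rival's price at $t-n$ must be off, which forces $t-n=\tau$. Finally, an off price of the rival at $\tau$ prevents it from leading in $[\tau+1,\tau+n]$, and $i$ cannot follow later without another off price of its own. This proves (b).

After an off price of the rival at $\tau$, nobody leads in $[\tau+1,\tau+n]$, so the rival is prescribed $p^*$ through period $\tau+n-1$. Thus the test in (b) has probability $\psi^n$, and with probability at least $\psi-\psi^n$ firm $i$ is never active again.

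**Step 2: the game played in a test.** For $p\in\{p^*,b\}$ and $q\in\mathcal A$, put

$$w(p,q)=z+g(p)+\rho\,\mathbf 1\{p=b\}\big(\mathbf 1\{q=b\}-\mathbf 1\{q=p^*\}\big),\qquad\tilde\pi=\pi+w.$$

The average of $\tilde\pi(p,\cdot)$ over $\mathcal A$ is $z$. Let $d_p=\frac12[\tilde\pi(p,b)-\tilde\pi(p,p^*)]$. Since $\rho$ shifts $d_b$ and leaves $d_{p^*}$ unchanged, we can fix $\rho\in[0,z/2]$ with $|d_b|\ne|d_{p^*}|$.

Consider the symmetric game on $\{p^*,b\}$ with payoffs $J(p,b)=d_p$ and $J(p,p^*)=-d_p$. It has two strict equilibria: $(b,b)$ and $(p^*,p^*)$ if $d_b>d_{p^*}$, and $(p^*,b)$ and $(b,p^*)$ otherwise. The first player's payoffs in the two differ by $\gamma=|d_b+d_{p^*}|>0$. Taking the tested firm as first player, call the pair it prefers *good* and the other *bad*.

**Step 3: strategies.** Let $K$ be the least integer with $\eta\sum_{t=1}^{K+5n}\delta^t\ge x$. Then $K+5n\le k$ and $\eta\sum_{t=1}^K\delta^t=x+O(\eta)$. Let $t_0=\lceil\eta^{-1/2}\rceil$, so that $3n<t_0<K$ for small $\eta$.

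List all price strings with lengths in $[t_0,K-1]$ in a fixed order. An *account* is an initial segment of this list. In each active period a firm receives a new account, which replaces its old one. The new account is a function, chosen in Step 5, of the window and the two prices charged in that period.

A leader is *due a payment* in period $t$ if its last active period $\tau$ satisfies $t-\tau\le K$, it has charged only $p^*$ since, and the rival's prices in $[\tau+1,t-1]$ form a string in its account. Both firms use the following strategy.

- When not active, charge $p^*$.
- When following, charge $a^+$ if the leader is due a payment, and $a^-$ otherwise.
- In a test, play the good pair if the tested firm charged its prescribed price $n$ periods earlier, and the bad pair otherwise.

This strategy depends only on the last $K+5n\le k$ periods. It prescribes $b\ne p^*$ in some tests.

**Step 4: the value of an account.** Call a firm *settled* if its last $3n$ prices equal $p^*$. If it keeps charging $p^*$, it is never active, and it leads exactly when one of the rival's last $n$ prices is off.

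Without payments, the rival's prescription then depends only on those $n$ prices. Let $v$ be the settled firm's discounted profit in this case when they are initially all $p^*$. As in (3), $(1-\delta)v=O(\eta)$. Any other initial string gives $v+O(\eta)$. Indeed, with common exploration draws the two processes merge after $n$ consecutive explorations. This takes expected time $O(1)$, and expected profits until then differ by $O(\eta)$ per period.

With or without payments, the probability of leading in any period after the first $n$ is $1-m^{-n}+O(\eta)$. Payments cease within $K$ periods, and $\eta\sum_{t\le K}\delta^t=O(1)$. So a settled firm that keeps charging $p^*$ has discounted profit

$$v+\eta\ell\sum_{t\ge0}\delta^t\,\mathbb P(\text{a payment is due }t\text{ periods ahead})+O(\eta).\tag{8}$$

This lies between $v-O(\eta)$ and $v+O(1)$. Two consequences follow for a newly assigned account. First, the full account, if it is not replaced, adds $W+o(1)$ to the value. Second, adding one string changes the value by $o(\eta)$, because it matters only on an event of probability at most $(2/3)^{t_0}$, on which the firm is settled. By choosing the account, we can therefore attain any value between those of the empty and the full account, up to $o(\eta)$.

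**Step 5: choice of accounts.** Define a candidate value function $\hat V$ as follows.

- If the firm follows, $\hat V=v+z$.
- In a test with prescribed prices $(p,q)$, own price first, $\hat V=v+z+\eta J(p,q)$.
- Otherwise, $\hat V$ is the expected discounted profit from charging $p^*$ until the next active period, if any, with $\hat V$ as terminal value there.

Let $\hat Q$ be obtained from $\hat V$ by the first line of (1). In an active period, the only one of the firm's own accounts that enters its continuation value is the one just assigned. The choices below can therefore be made independently.

*Following.* Fix the window and the firm's price $p$, and let the account not depend on the rival's price. Let $\Phi$ be the value that $\hat Q(s,p)$ would have if the test in (b) used the good pair. By (b), $\Phi$ depends only on the window, $p$ and the account. Let $\chi\ge\psi-\psi^n$ be the probability that the firm is never active again. It does not depend on the account, since $t_0>3n$. Then

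$$\Phi(\text{empty})=v-g(p)+(1-\chi)z+o(1),\qquad\Phi(\text{full})=\Phi(\text{empty})+\chi W+o(1).$$

For $p\in\{a^+,a^-\}$, these two numbers lie on opposite sides of $v+z$, by (7). Choose the account so that $\Phi=v+z+o(\eta)$. Give all other prices the empty account.

The prescribed price now has $\hat Q=\hat V+o(\eta)$. The other price in $\{a^+,a^-\}$ leads to the bad pair in the test, so it has $\hat Q=\hat V-(\delta\psi)^n\gamma\eta+o(\eta)$. Every remaining price has $\hat Q\le\hat V-\chi z+o(1)$.

*Tests.* By (a), the account assigned in a test is never replaced. For $p\in\{p^*,b\}$, put $c_p=z-\frac12[\tilde\pi(p,b)+\tilde\pi(p,p^*)]$. Since $z/2\le w(p,q)\le\bar g+3z/2<W$, we can choose the account for each $q\in\mathcal A$ so that

$$\delta\hat V(s\circ(p,q))=v+w(p,q)+\eta c_p+o(\eta).$$

If the rival is prescribed $q\in\{p^*,b\}$, this gives

$$\hat Q(s,p)=v+\epsilon z+\eta\tilde\pi(p,q)+\eta c_p+o(\eta)=v+z+\eta J(p,q)+o(\eta).$$

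So the prescribed price has $\hat Q=\hat V+o(\eta)$, and the other price in $\{p^*,b\}$ loses $\eta|d_b-d_{p^*}|+o(\eta)$. All remaining prices receive the empty account and have $\hat Q\le v-\kappa+o(1)$.

*Inactive periods.* A firm that charges $p^*$ is active or settled within $3n$ periods. By (8), $\hat Q(s,p^*)=\hat V(s)\ge v-O(\eta)$. An off price forfeits all payments from the current account, so it has $\hat Q\le v+z-\kappa+O(\eta)$.

**Step 6: verification.** Since $z<\kappa$, Step 5 gives a constant $c>0$ such that, for small $\eta$, the prescribed price beats every other price in $\hat Q$ by at least $c\eta$, in every state.

Let $V^\sigma$ be the firm's true value from following the strategy $\sigma$. Then

$$V^\sigma(s)-\hat V(s)=\mathbb E\sum_{t\ge0}\delta^t\big[\hat Q(s_t,\sigma(s_t))-\hat V(s_t)\big].$$

The summand is zero in inactive periods and $o(\eta)$ in active ones. By (a) and (b), each period in which the firm follows is the last such period with probability at least $\psi$, and there is at most one test. The expected number of active periods is thus at most $1+1/\psi$.

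Hence $V^\sigma=\hat V+o(\eta)$ uniformly over states. For small $\eta$, the prescribed price remains the unique maximizer when $\hat V$ is replaced by $V^\sigma$. So $(\sigma,\sigma)$ is a strict equilibrium. ∎

## C Proof of Theorem 3

Evaluating the baseline profit function on the price grid gives Table 1.

| $p$ | $g(p)$ | $\pi(p,p_3)$ | $\pi(p,p_4)$ | $\pi(p,p_5)$ |
|---|---|---|---|---|
| $p_3$ | 0.001318 | 0.25168 | 0.26959 | 0.28708 |
| $p_4$ | 0 | 0.24733 | 0.26627 | 0.28497 |
| $p_5$ | 0.001713 | 0.24056 | 0.26028 | 0.27994 |

Table 1: Baseline payoffs near $p^*=p_4$, rounded.

It also gives the following bounds, for all grid prices $p$ and $q$:

$$
\begin{aligned}
g(p_j)&\ge0.0028\,|j-4|\quad\text{if }|j-4|\ge2,\\
\pi(p_j,q)-\pi(p^*,q)&\le0.008\,|j-4|,\\
|\pi(p,p_{j+1})-\pi(p,p_j)|&\le0.022 .
\end{aligned}\tag{9}
$$

All comparisons below have margins well above the rounding error.

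**Upper bound.** Let $0<\eta\le0.047$; the case $\eta=0$ is covered by Theorem 1. Then $\epsilon/\eta\ge20.27$, so $(\sigma^*,\sigma^*)$ is an equilibrium by Table 1 and (9). Since $\lambda=0.95\eta$, we have $\lambda/(1-\lambda)\le\eta$. In any equilibrium, (2) therefore gives

$$20.27\,g(p)\le\max_{q\in B}[\pi(p,q)-\pi(p^*,q)]+L\qquad\text{for all }p\in B.$$

Let $r=\max\{|j-4|:p_j\in B\}$. There are three ways in which $B$ could differ from $\{p^*\}$.

- If $r\ge2$, then a price attaining $r$ gives $0.056\,r\le(0.008+0.044)\,r$.
- If $r=1$ and $p_5\in B$, then $p=p_5$ gives $0.0347\le-0.0050+0.0394$.
- If $p_3\in B\subseteq\{p_3,p_4\}$, then $p=p_3$ gives $0.0266\le0.0044+0.0190$.

Each inequality is false. Hence $B=\{p^*\}$, and $\epsilon_1(0.95)\le0.953$.

**Lower bound.** Let $\epsilon=0.94$. Let $\mathcal E$ consist of the index pairs $(5,j)$ and $(j,5)$ for $j\ne4$, together with $(3,j)$ and $(j,3)$ for $j\in\{3,5,6,7,8,9,10\}$. Both firms charge $p_5$ if the previous pair lies in $\mathcal E$, and $p_3$ otherwise.

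Let $n_j$ be the number of pairs in $\mathcal E$ with first index $j$, so that $(n_3,n_4,n_5)=(7,0,14)$. The value of this strategy depends only on whether the state lies in $\mathcal E$. Let $w$ be the value on $\mathcal E$ minus the value off it. Up to a common constant, charging $p_j$ when the rival is prescribed $p_l$ has Q-value

$$F(j,l)=-\epsilon g(p_j)+\eta\pi(p_j,p_l)+\delta w\Big(\frac{\epsilon n_j}{15}+\eta\,\mathbf 1\{(j,l)\in\mathcal E\}\Big).$$

The identity $w=F(5,5)-F(3,3)$ gives

$$w=\frac{\epsilon[g(p_3)-g(p_5)]+\eta[\pi(p_5,p_5)-\pi(p_3,p_3)]}{1-7\epsilon\delta/15}\approx0.00227 .$$

For $j=3,4,5$ respectively, we obtain

$$F(j,5)\approx0.01706,\ 0.01710,\ 0.01721,\qquad F(j,3)\approx0.01494,\ 0.01484,\ 0.01484 .$$

For $|j-4|\ge2$, (9) gives

$$F(j,l)-F(4,l)\le2(-0.0028\,\epsilon+0.008\,\eta)+\delta w<0 .$$

The prescribed price is thus the unique maximizer in every state. This is a strict equilibrium other than $(\sigma^*,\sigma^*)$, so $\epsilon_1(0.95)\ge0.94$. ∎
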